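# Fast Laplacian Protocols with Few Added Arcs for the Projection Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the dependency digraph has $d\ge2$ final classes, the continuous-time projection method of Agaev and Chebotarev reaches consensus by a protocol that is in general dense and has negative weights. We show that for every $m\ge d$ the same consensus is reached by an ordinary Laplacian protocol with at most $m$ added arcs, at an asymptotic rate of at least $c_1k\,n^{-c_2/k}/K$. Here $n$ is the number of agents, $k=m-d+1$, $K>0$ is the sum of the reciprocals of the nonzero Laplacian eigenvalues, and $c_1,c_2$ are absolute constants. Reversibility is not assumed. For $k\ge\ln n$ the bound has order $k/K$, which is optimal in the worst case for $d=2$ and $m<n$. For fixed $k$, the loss of a power of $n$ is unavoidable. The added weights may be large, but if $m$ lies between a large constant multiple of $d$ and $n$, they can be kept within a constant factor of the largest original out-degree.

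## 1. INTRODUCTION

The basic continuous-time algorithm $\dot x=-Lx$ fails to reach consensus from some initial states when the dependency digraph has several final classes. For this case, Agaev and Chebotarev proposed projecting the initial state orthogonally onto the consensus domain [1, 2]. In [2] they showed that the resulting consensus is also the limit of a single linear protocol $\dot x=-\tilde Lx$, and they found the spectrum of $\tilde L$. They noted that $\tilde L$ need not be Laplacian, so that agents may repel each other. Moreover, $\tilde L$ can require a number of new links that is quadratic in the number of agents, and the protocol is never faster than the slowest decaying mode of $L$.

Later work expressed the method through a pseudoinverse matrix and gave it a graph interpretation [3, 4]. Laplacian regularizations by a hub or by dense background links were studied in [5]. The question treated here is how fast the projection consensus can be reached by a Laplacian protocol with a given number of new links.

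Acceleration by a few added edges has been studied for undirected graphs, where a variational principle is available; see, e.g., [6]. The closest directed results known to us concern cycles. Gerencsér and Hendrickx [7, 8] obtained a spectral gap of order at least $k/n$, up to powers of $\log k$, for a directed cycle reconnected at $k\approx n^{1/\rho}$ random places. Feng and Gerencsér [9] obtained mixing time $O(n^{(k+2)/(k+1)})$ for a biased walk on a cycle with a fixed number $k$ of random edges. We choose the added arcs and their weights, and we treat arbitrary weighted digraphs. Our bound has no logarithmic loss once $k\ge\ln n$.

Section 2 contains the notation, and Section 3 describes the admissible protocols. The main theorem is stated in Section 4 and its version with bounded weights in Section 5. Section 6 gives upper bounds on the rate. The proofs are collected in the Appendix.

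## 2. BASIC CONCEPTS AND PRELIMINARY RESULTS

### 2.1. The basic algorithm and the projection method

Let $\Gamma$ be a weighted digraph on $V=\{1,\dots,n\}$ with at least one arc and no loops. An arc $(i,j)$ of weight $a_{ij}>0$ means that agent $i$ depends on agent $j$. With $A=(a_{ij})$, the basic algorithm is
$$\dot x(t)=-Lx(t),\qquad L=\operatorname{diag}(A\mathbf 1)-A. \tag{1}$$
A matrix is *Laplacian* if it has zero row sums and nonpositive off-diagonal entries. Put $\Delta=\max_iL_{ii}$.

A *final class* is the vertex set of a strong component that no arc leaves. Let $V_1,\dots,V_d$ be the final classes and $F$ their union. Let $\pi_s$ be the unique probability vector supported on $V_s$ with $\pi_s^{\rm T}L=0$; it is positive on $V_s$.

By the forest consensus theorem [10], $e^{-Lt}$ tends to the eigenprojection $\tilde J$ of $L$. The rows of $\tilde J$ are convex combinations of the $\pi_s^{\rm T}$, and those indexed by $V_s$ equal $\pi_s^{\rm T}$. Hence the initial states from which (1) reaches consensus form the subspace
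$$\mathcal T(L)=\{x:\ \pi_1^{\rm T}x=\dots=\pi_d^{\rm T}x\}.$$
Let $S$ be the orthogonal projection onto $\mathcal T(L)$. We call $\tilde JSx(0)$ the *projection consensus*.

Let $\lambda_{d+1},\dots,\lambda_n$ be the nonzero eigenvalues of $L$. Theorems 5 and 6 of [2] concern the protocol
$$\dot x(t)=-\tilde Lx(t),\qquad \tilde L=\tau^{-1}(I-S)+LS,\qquad 0<\tau\le\Delta^{-1}. \tag{2}$$
They state that $x(t)\to\tilde JSx(0)$, and that the nonzero eigenvalues of $\tilde L$ are $\lambda_{d+1},\dots,\lambda_n$ together with $\tau^{-1}$ taken $d-1$ times.

### 2.2. The rate of convergence and in-forests

The *rate* $\gamma(M)$ of a convergent protocol $\dot x=-Mx$ is the least real part of a nonzero eigenvalue of $M$. The distance from $x(t)$ to its limit is $O(e^{-at})$ for every $a<\gamma(M)$. Put $\lambda=\gamma(L)$. For $d\ge2$, the rate of (2) is $\min(\lambda,\tau^{-1})$.

Let $\sigma_j$ be the total weight of the spanning in-forests of $\Gamma$ with $j$ trees. Then $\det(tI+L)=\sum_j\sigma_jt^j$ (see [11]), so
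$$K:=\sum_{i=d+1}^n\frac1{\lambda_i}=\frac{\sigma_{d+1}}{\sigma_d}.$$
For strongly connected $\Gamma$, this is Kemeny's constant of the Markov chain with generator $-L$. Geršgorin's theorem gives $|\lambda_i|^2\le2\Delta\operatorname{Re}\lambda_i$, whence
$$\frac{n-d}{2\Delta}\le K\le\frac{n-d}{\lambda}. \tag{3}$$

By the theorem of Dmitriev and Dynkin [12], every nonzero eigenvalue $z$ of a Laplacian matrix of order at most $n$ satisfies $|\arg z|\le\pi/2-\pi/n$. We use it in the form
$$|z|\le\tfrac n2\operatorname{Re}z. \tag{4}$$

## 3. LAPLACIAN COMPLETIONS

A *completion of $L$ with $m$ arcs* is a matrix $M=L+B$ such that $B$ is the Laplacian matrix of a weighted digraph on $V$ with at most $m$ arcs and
$$\lim_{t\to\infty}e^{-Mt}=\tilde JS.$$
An added arc may be parallel to an arc of $\Gamma$. Thus a completion keeps all original links, has nonnegative weights, and reaches exactly the projection consensus from every initial state. Put
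$$w=\sum_{s=1}^d\frac{\pi_s}{\|\pi_s\|_2^{2}}\Bigg/\sum_{s=1}^d\frac1{\|\pi_s\|_2^{2}}.$$

The following proposition is elementary and close to the results of [1, 3, 4]. We claim no novelty for it.

**Proposition 1.**

1. *$\tilde JS=\mathbf 1w^{\rm T}$.*
2. *For a Laplacian matrix $B$, the sum $L+B$ is a completion if and only if $w^{\rm T}B=0$ and its digraph has a spanning in-tree.*
3. *If $d\ge2$, the least possible number of added arcs is $d$.*

The protocol (2) coincides with (1) on $\mathcal T(L)$. A Laplacian protocol can rarely have this property, which is why we prescribe only the limit.

**Proposition 2.** *Let $d\ge2$. Suppose that a Laplacian matrix $M$ coincides with $L$ on $\mathcal T(L)$ and that $e^{-Mt}\to\tilde JS$. Then every final class contains an agent that depends directly on all the other agents of that class.*

## 4. THE RATE ATTAINABLE WITH A GIVEN NUMBER OF ARCS

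Call $L$ *reversible* if $w_ia_{ij}=w_ja_{ji}$ for all $i,j$. This holds, for example, if $A$ is symmetric.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ with the following property. For every Laplacian matrix $L\ne0$ and every integer $m\ge d$, there is a completion $M$ of $L$ with $m$ arcs such that*
$$\gamma(M)\ \ge\ c_1\,\frac{k}{K}\,n^{-c_2/k},\qquad k=m-d+1. \tag{5}$$
*If $L$ is reversible, one can achieve $\gamma(M)\ge k/(65K)$.*

The construction uses two groups of arcs. Heavy arcs tie together a small set that the Markov chain of $L$ reaches quickly from every vertex. This keeps the nonzero eigenvalues away from the origin. They may still be close to the imaginary axis, since returns to the set can be almost periodic. The second group consists of weak two-way links at random places, which damp all such oscillations at once.

For $k\ge\ln n$, the right-hand side of (5) is at least $c_1e^{-c_2}k/K$. This gives the following comparison with (2).

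**Corollary 1.** *Every $L\ne0$ has a completion with $d+O(\lambda K+\ln n)$ arcs whose rate is at least $\lambda$, and hence at least the rate of (2) for every $\tau$. If $L$ is reversible, $d-1+\lceil65\lambda K\rceil$ arcs suffice.*

By (3), $\lambda K\le n-d$. It is often much smaller.

**Example 1.** Let $\Gamma$ consist of two directed cycles of length $N=n/2\ge3$ with unit weights. Let $v$ equal $n^{-1/2}$ on one cycle and $-n^{-1/2}$ on the other. Then $S=I-vv^{\rm T}$ and $\tilde L=L+\tau^{-1}vv^{\rm T}$. Under (2), every agent depends on all agents of the other cycle, $n(N-2)$ weights are negative, and the rate is $O(n^{-2})$. Since $K=N-1$, Theorem 1 gives a Laplacian protocol with the same limit, $\lceil\ln n\rceil+1$ added arcs, and rate $\Omega(n^{-1}\ln n)$.

If instead $\Gamma$ consists of $d$ undirected cycles of length $N\ge3$ with unit weights, then $K=d(N^2-1)/12$ and $\lambda\le4\pi^2/N^2$. So $O(d)$ arcs match the rate of (2), whatever the value of $N$.

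## 5. COMPLETIONS WITH BOUNDED WEIGHTS

Theorem 1 places no bound on the added weights. They can be bounded at the cost of a constant factor in the number of arcs.

**Theorem 2.** *There are absolute constants $c_1,c_2,c_3>0$ with the following property. If $L\ne0$ and $c_3d\le m\le n$, then $L$ has a completion $M$ with $m$ arcs such that*
$$\max_iM_{ii}\le28\Delta,\qquad \gamma(M)\ge c_1\,\frac mK\,n^{-c_2/m}.$$

The discrete-time counterpart of (2) in [2] is $I-\tau\tilde L$, which need not be stochastic. Theorem 2 provides a stochastic replacement.

**Corollary 2.** *Let $M$ be as in Theorem 2 and let $0<\tau\le(56\Delta)^{-1}$. Then $P=I-\tau M$ is stochastic, $P^j\to\tilde JS$, and every eigenvalue of $P$ other than $1$ has modulus at most $(1-\tau\gamma(M))^{1/2}$.*

Indeed, every eigenvalue $z$ of $M$ satisfies $|z|^2\le56\Delta\operatorname{Re}z$, so $|1-\tau z|^2\le1-\tau\operatorname{Re}z$.

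**Remark 1.** The proofs of Theorems 1 and 2 use only that $w$ is a probability vector with support $F$ and $w^{\rm T}L=0$. Both theorems therefore hold for any limit $\mathbf 1w^{\rm T}$ of this kind, including the latent consensus of [5]. They also cover $d=1$, where they accelerate (1) without changing its limit.

## 6. UPPER BOUNDS ON THE RATE

The following bounds hold for every choice of the added arcs and their weights.

**Theorem 3.** *Let $n=2N$, $N\ge2$.*

1. *Let $\Gamma$ consist of two complete digraphs of order $N$ with weights $1/N$. Then $\lambda=1$, $K=n-2$, and every completion with $m<n$ arcs satisfies*
$$\gamma(M)\le m/n\le2k/K.$$
2. *Let $\Gamma$ consist of two directed cycles of length $N$ with unit weights, and fix $m\ge2$. As $n\to\infty$, uniformly over all completions with $m$ arcs,*
$$\gamma(M)=O\bigl(K^{-1}n^{-1/(2k+3)}\bigr).$$

By item 1, the order $k/K$ in Theorem 1 cannot be improved, and the term $\lambda K$ in Corollary 1 is needed. By item 2, the factor $n^{-c_2/k}$ in (5) cannot be removed. A power of $n$ of the same kind appears in the mixing times of [9].

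## 7. CONCLUSION

The projection consensus can be reached without negative weights by adding any number $m\ge d$ of arcs, at the rate given in Theorem 1. For $k\ge\ln n$ this rate has order $k/K$, which is the best possible for two final classes and $m<n$ (Theorem 3). For $c_3d\le m\le n$, bounded weights suffice (Theorem 2), which also gives a stochastic discrete-time protocol (Corollary 2).

The results concern the asymptotic rate and do not bound transients. As with (2), the design requires knowledge of $L$. The constants in our proofs are very far from optimal, and the best exponent $c_2$ in (5) remains open.

## APPENDIX

Let $X_t$ be the Markov chain on $V$ with generator $-L$. Write $\mathbb P_x$ and $\mathbb E_x$ for the chain started at a vertex $x$, and similarly for an initial distribution. For $R\subseteq V$, let $T_R=\inf\{t\ge0:X_t\in R\}$, and let $L_{\bar R}$ be the principal submatrix of $L$ on $\bar R=V\setminus R$. This submatrix is nonsingular exactly when $R$ meets every final class.

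Suppose the chain is killed and has lifetime $T$. Its *Green matrix* $G$ records the mean time $G_{xy}$ spent at $y$ before $T$, starting from $x$. Thus $G_{xy}=\mathbb P_x(T_y<T)\,G_{yy}\le G_{yy}$. For $T=T_R$, the Green matrix $G^R$ is $(L_{\bar R})^{-1}$ bordered by zeros. We use three standard facts.

First, if $\max_x\mathbb E_xT\le h$, then $\mathbb E_xT^\ell=\ell!\,(G^\ell\mathbf 1)_x\le\ell!\,h^\ell$ for $\ell\ge1$. Hence
$$\mathbb E_xe^{aT}\le(1-ah)^{-1},\qquad0\le a<1/h. \tag{A.1}$$
In particular, the eigenvalues of the generator of the killed chain have real parts at most $-1/h$.

Second, additional killing on entering a vertex $r$ with $G_{rr}>0$ lowers $\operatorname{tr}G$ by $\sum_yG_{yr}G_{ry}/G_{rr}\le\sum_yG_{ry}\le h$. By iteration,
$$\text{additional killing on entering $R$ lowers $\operatorname{tr}G$ by at most $|R|h$.} \tag{A.2}$$

Third, put $\langle f,g\rangle=\sum_xw_xf_x\overline{g_x}$ and $\|f\|^2=\langle f,f\rangle$. If $B$ is Laplacian and $w^{\rm T}B=0$, then
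$$\operatorname{Re}\langle Bf,f\rangle=\tfrac12\sum_{x\ne y}w_x|B_{xy}|\,|f_x-f_y|^2\ge0. \tag{A.3}$$

**Proof of Proposition 1.** 1. The number $\pi_s^{\rm T}w$ does not depend on $s$, so $w\in\mathcal T(L)$ and $w^{\rm T}S=w^{\rm T}$. For $\xi\in\mathcal T(L)$ we have $\tilde J\xi=\mathbf 1w^{\rm T}\xi$. Hence $\tilde JS=\mathbf 1w^{\rm T}S=\mathbf 1w^{\rm T}$.

2. By the forest consensus theorem, $\lim e^{-(L+B)t}$ has equal rows exactly when there is a spanning in-tree. The common row is then the unique probability vector annihilating $L+B$ from the left. It remains to note that $w^{\rm T}L=0$.

3. Suppose no added arc leaves $V_s$. The solution starting from the indicator of $V_s$ stays equal to $1$ on $V_s$, whereas the projection consensus is $\sum_{x\in V_s}w_x<1$. So $d$ arcs are necessary. Conversely, choose $r_s\in V_s$ and add the cycle $r_1\to\dots\to r_d\to r_1$, with weight $1/w_{r_s}$ on the arc leaving $r_s$. Item 2 applies. ∎

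**Proof of Proposition 2.** Row $x$ of $M-L$ is orthogonal to $\mathcal T(L)$, so it equals $\sum_{s}\alpha_{xs}\pi_s^{\rm T}$ with $\sum_s\alpha_{xs}=0$. Let $x\in V_s$. Since $M$ is Laplacian, $\alpha_{xs'}\le0$ for $s'\ne s$, and $\alpha_{xs}>0$ forces $a_{xy}>0$ for all $y\in V_s\setminus\{x\}$. If $V_s$ has no such vertex, the rows of $M$ and $L$ indexed by $V_s$ coincide. No arc of $M$ then leaves $V_s$, which is impossible by the argument just given. ∎

**Proof of Theorem 1.** We need two lemmas.

**Lemma A.1.** *For every integer $p\ge0$ there is a set $R$ meeting every final class such that*
$$|R|\le d+p,\qquad\operatorname{tr}G^R\le2K,\qquad\max_x\mathbb E_xT_R\le\frac{64K}{p+1}.$$

Avena and Gaudillière [13] studied mean hitting times averaged over the root set of a random forest. Here one set must serve all starting points. The halving step below resembles the recursive covering of Panigrahy and Vishwanathan [14].

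*Proof of Lemma A.1.* We have $\sigma_j=\sum_{|R|=j}\det L_{\bar R}$. Call a $d$-element set that meets every final class a transversal. For a transversal $R$, Cramer's rule gives
$$\det L_{\bar R}\cdot\operatorname{tr}G^R=\sum_{y\notin R}\det L_{\overline{R\cup\{y\}}}.$$
A set of $d+1$ vertices contains at most two transversals. So the sum of these expressions over all transversals is at most $2\sigma_{d+1}=2K\sigma_d$. Hence some transversal $R_0$ has $Z:=\operatorname{tr}G^{R_0}\le2K$. The trace bound persists for every $R\supseteq R_0$.

Draw $y_0,y_1,\dots,y_q$ independently from the distribution $G^{R_0}_{yy}/Z$, and let $Q=\{y_1,\dots,y_q\}$. For every $x$,
$$\mathbb E_xT_{R_0\cup Q}=\sum_yG^{R_0\cup Q}_{xy}\le\sum_y\mathbb P_x(T_y<T_Q)\,G^{R_0}_{yy}.$$
The mean of the right-hand side over $Q$ is $Z$ times the probability that $T_{y_0}$ is strictly smaller than each of $T_{y_1},\dots,T_{y_q}$. By exchangeability, this mean is at most $Z/(q+1)$.

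Let $H_i$ be the minimum of $\max_x\mathbb E_xT_{R_0\cup U}$ over sets $U$ with $|U|\le2^i-1$. Then $H_0\le Z$, and $H_i=0$ for large $i$. For $i\ge1$, take $U$ attaining $H_{i+1}$ and sample $Q$ with $q=2^{i-1}$. Call $x\in U$ bad if $\mathbb E_xT_{R_0\cup Q}>8Z2^{-i}$. By Markov's inequality, each $x$ is bad with probability at most $1/4$. So some $Q$ leaves fewer than $2^{i-1}$ bad vertices.

Let $U'$ consist of this $Q$ and the bad vertices, so that $|U'|\le2^i-1$. From any vertex of $R_0\cup U$, the set $R_0\cup U'$ is reached in mean time at most $8Z2^{-i}$. The strong Markov property gives $H_i\le H_{i+1}+8Z2^{-i}$. Thus $H_i\le16Z2^{-i}$ for all $i\ge0$. It remains to choose $i$ with $2^i\le p+1<2^{i+1}$. ∎

Now fix a set $R$ meeting every final class and a number $\kappa\in(0,\infty]$. Kill the chain at rate $\kappa$ while it is in $R$; for $\kappa=\infty$ this means killing at time $T_R$. Let $T$ be the lifetime and $G$ the Green matrix. Given a vector $b\ge0$, kill the chain additionally at rate $b_x$ at each vertex $x$. Denote the new lifetime by $T'\le T$, and put
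$$u_x=u_x(z)=\mathbb E_xe^{zT'}.$$

**Lemma A.2.** *Let $q\ge100$ be an integer and $h>0$. Suppose that $\max_x\mathbb E_xT\le h$ and $\operatorname{tr}G\le5qh$. Put*
$$\delta=6^{-40}n^{-40/q},\qquad\theta=10^{-7}\delta^4.$$
*There is a vector $b\ge0$, supported on at most $q$ vertices of $F$ and satisfying $b_xG_{xx}\le1$ for all $x$, with the following property. Whenever $0\le\operatorname{Re}z\le\theta/h$ and $|\operatorname{Im}z|\le n/h$,*
$$|w^{\rm T}u|\ge\tfrac14\qquad\text{or}\qquad\sum_xw_xb_x|1-u_x|^2\ge\frac\theta h. \tag{A.4}$$

*Proof of Lemma A.2.* Draw $y_1,\dots,y_q$ independently from $w$, and let $\mu$ be their empirical distribution. Put
$$g=\frac1{480qh},\qquad\hat b_x=\frac{g\,\#\{j:y_j=x\}}{w_x}\quad(x\in F),\qquad\beta=G\hat b,$$
with $\hat b=0$ outside $F$. For $\varepsilon>0$, let $\Lambda_\varepsilon=\bigcup_{\ell\ge1}[2\pi\ell-\varepsilon,\,2\pi\ell+\varepsilon]$. Let $t_*$ be the least $t\ge0$ with $\mathbb P_w(T\le t)\ge2/3$.

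*Step 1: choice of the sample.* We show that the following conditions hold simultaneously with positive probability:

- (a) $q^{-1}\sum_j\beta_{y_j}\le1/20$;
- (b) $\mathbb P_\mu(T<t_*)\le3/4$;
- (c) $\mathbb P_\mu(\omega T\in\Lambda_\delta)\le1/10$ for all $\omega\in[0,n/h]$.

We have $\beta_{y_1}=g\sum_jG_{y_1y_j}/w_{y_j}$. The term $j=1$ has mean at most $g\operatorname{tr}G$, and every other term has mean at most $gh$. So $\beta_{y_1}$ has mean at most $6gqh=1/80$, and (a) fails with probability at most $1/4$.

The left-hand side of (b) is an average of $q$ independent variables in $[0,1]$ with mean at most $2/3$. By Chebyshev's inequality, (b) fails with probability at most $36/q\le0.36$.

For (c), observe that $\mathbb P_w(X_t=y,\ T>t)$ is nonincreasing in $t$. Indeed, $w$ is stationary, and survival on $[0,s+t]$ implies that no killing occurs on $[s,s+t]$. On $(0,\infty)$, the density of $T$ under $\mathbb P_w$ is a fixed nonnegative combination of these functions, so it is nonincreasing too. Comparing each interval of $\Lambda_\varepsilon$ with the interval of length $\pi$ immediately to its left, we obtain
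$$\mathbb P_w(\omega T\in\Lambda_\varepsilon)\le2\varepsilon/\pi\le\varepsilon\qquad(\omega\ge0,\ 0<\varepsilon\le1).$$

Consider the multiples of $\delta/(20h)$ in $[0,n/h]$; there are at most $21n/\delta$ of them. For such a grid point $\omega'$, the variables $Y_j=\mathbb P_{y_j}(\omega'T\in\Lambda_{2\delta})$ are independent, lie in $[0,1]$, and have mean at most $2\delta$. Since $\delta^{-Y_j}\le1+Y_j/\delta$, the mean of $\delta^{-Y_j}$ is at most $3$. Hence $\sum_jY_j\ge q/20$ has probability at most $3^q\delta^{q/20}$. The probability that this happens at some grid point is at most
$$21n\,3^q\delta^{q/20-1}\le21n\,3^q\delta^{q/40}=21\cdot2^{-q}.$$
Otherwise (c) holds. Indeed, $\mathbb P_\mu(T>20h)\le1/20$, and when $T\le20h$, the inclusion $\omega T\in\Lambda_\delta$ implies $\omega'T\in\Lambda_{2\delta}$ for the nearest grid point $\omega'$.

The three failure probabilities sum to less than $1$. Fix a sample satisfying (a)–(c). Put $b_x=\hat b_x$ if $\beta_x\le1$, and $b_x=0$ otherwise. Then
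$$b_xG_{xx}\le1,\qquad\mathbb P_x(T'\ne T)\le(Gb)_x\le\beta_x.$$

*Step 2: proof of (A.4).* Write $z=a+\mathrm i\omega$. By conjugation we may assume $\omega\ge0$. By (A.1),
$$|u_x-\mathbb E_xe^{\mathrm i\omega T'}|\le\mathbb E_xe^{aT'}-1\le2\theta\le\delta^2/50. \tag{A.5}$$

If $\omega t_*\le\delta$, then $\mathbb P_w(\omega T'\le\delta)\ge2/3$. Therefore
$$\operatorname{Re}w^{\rm T}u\ge\tfrac23\cos\delta-\tfrac13-\tfrac{\delta^2}{50}\ge\tfrac14.$$

Now let $\omega t_*>\delta$, and let $\mathcal A$ be the event that $\omega T$ is at distance more than $\delta$ from $2\pi\mathbb Z$. Outside $\mathcal A$, either $T<t_*$ or $\omega T\in\Lambda_\delta$. So (b) and (c) give $\mathbb P_\mu(\mathcal A)\ge3/20$. For every $x$,
$$\mathbb E_x(1-\cos\omega T')\ge(1-\cos\delta)\bigl(\mathbb P_x(\mathcal A)-\beta_x\bigr),$$
and the right-hand side is negative if $\beta_x>1$. Let $\mathcal I=\{j:\beta_{y_j}\le1\}$. By (a),
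$$\frac1q\sum_{j\in\mathcal I}\mathbb E_{y_j}(1-\cos\omega T')\ge\frac{1-\cos\delta}{10}\ge\frac{\delta^2}{25}.$$
Together with (A.5), this yields $q^{-1}\sum_{j\in\mathcal I}|1-u_{y_j}|\ge\delta^2/50$. By the Cauchy–Schwarz inequality,
$$\sum_xw_xb_x|1-u_x|^2=g\sum_{j\in\mathcal I}|1-u_{y_j}|^2\ge\frac{gq\delta^4}{2500}\ge\frac\theta h.\qquad∎$$

*The construction.* Let $R$ meet every final class, and let $\max_x\mathbb E_xT_R\le h$. Take $\kappa=\infty$ and a vector $b\ge0$ supported in $F$. Fix $r\in R\cap F$, and define two Laplacian matrices.

- For each $x\notin R$ with $b_x>0$, the matrix $B_1$ has the arc $(x,r)$ of weight $b_x$ and the arc $(r,x)$ of weight $w_xb_x/w_r$.
- The matrix $B_2$ has a directed cycle through $R\cap F$, with weight $1/w_x$ on the arc leaving $x$; the cycle is omitted if $R\cap F=\{r\}$. It also has an arc $(x,r)$ of weight $1$ for each $x\in R\setminus F$.

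Both satisfy $w^{\rm T}B_i=0$. The kernel of $B_2$ consists of the vectors that are constant on $R$. For $t>0$, every vertex reaches $r$ in the digraph of $M_t=L+B_1+tB_2$. By Proposition 1, $M_t$ is a completion with $|R|+2|\operatorname{supp}b|$ arcs.

Let $0<\varepsilon<1/h$, and suppose that $\gamma(M_t)\le\varepsilon$ for all $t=1,2,\dots$. We claim that there is then a number $z$ with
$$0\le\operatorname{Re}z\le\varepsilon,\qquad|z|\le\frac{n\varepsilon}2,\qquad w^{\rm T}u(z)=0,\qquad\sum_xw_xb_x|1-u_x|^2\le\varepsilon\|u\|^2. \tag{A.6}$$

Choose a nonzero eigenvalue $z_t$ of $M_t$ with $\operatorname{Re}z_t\le\varepsilon$, and an eigenvector $f^t$ with $\max_x|f^t_x|=1$. Then $w^{\rm T}f^t=0$, and $|z_t|\le n\varepsilon/2$ by (4). By (A.3),
$$\sum_{x\notin R}w_xb_x|f^t_x-f^t_r|^2\le\operatorname{Re}\langle M_tf^t,f^t\rangle\le\varepsilon\|f^t\|^2.$$
Pass to a subsequence along which $(z_t,f^t)\to(z,f)$. Dividing the eigenvalue equation by $t$ shows that $B_2f=0$, so $f=f_r$ on $R$. The rows outside $R$ give
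$$(Lf)_x+b_x(f_x-f_r)=zf_x,\qquad x\notin R.$$
Since $\operatorname{Re}z<1/h$, this boundary problem has a unique solution, namely $f=f_r\,u(z)$. As $f\ne0$, we have $f_r\ne0$, and (A.6) follows.

It remains to choose $R$, $b$, and $\varepsilon$ so that (A.6) is impossible. Some $M_t$ then has rate greater than $\varepsilon$.

*The case $k\ge301$.* Put $q=\lfloor(k-1)/3\rfloor$, so that $q\ge100$ and $q\ge k/4$. Take $R$ from Lemma A.1 with $p=q$, put $h=64K/q$, and take $b$ from Lemma A.2. At most $d+3q\le m$ arcs are added. Let $\varepsilon=\theta/(5h)$. By (A.1), $\|u\|\le2$, so (A.6) contradicts (A.4). Since $\varepsilon$ is an absolute constant times $q\,n^{-160/q}/K$, this proves (5).

*The case $k\le300$.* Take $R$ from Lemma A.1 with $p=0$. Since $\mathbb E_xT_R\le\operatorname{tr}G^R$, we may put $h=2K$. Let $b=0$ and $\varepsilon=1/(3nK)$. In (A.6) we have $|z|\le1/(3h)$, so $|u_x-1|\le\mathbb E_xe^{|z|T_R}-1\le1/2$ for all $x$. This contradicts $w^{\rm T}u=0$. Thus (5) holds whenever $c_1\le1/900$ and $c_2\ge300$.

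*The reversible case.* Take $R$ from Lemma A.1 with $p=k-1$. Put $h=64K/k$, $b=0$, and $\varepsilon=k/(65K)$. The vector $(L-zI)u$ is supported on $R$, where $u=1$. Hence (A.6) gives
$$\langle(L-zI)u,u\rangle=w^{\rm T}(L-zI)u=0.$$
By reversibility, $\langle Lu,u\rangle$ is real, and $\|u\|>0$ because $u_r=1$. So $z$ is real. Then $u>0$, which contradicts $w^{\rm T}u=0$. ∎

**Proof of Theorem 2.** Let $c_3=4400$ and $q=\lfloor m/44\rfloor$. Then $q\ge100$, $q\ge m/45$, and $d\le q\le n-d$.

*Step 1: the killed chain.* Let $L_F$ be the principal submatrix of $L$ on $F$, and let $W=\operatorname{diag}(w_x)_{x\in F}$. The Laplacian matrix $L^*=W^{-1}L_F^{\rm T}W$ of the time-reversed chain has the same final classes, diagonal, and spectrum as $L_F$. Its constant $K$ is therefore no larger than that of $L$.

Apply Lemma A.1 with $p=q$ to $L$ and to $L^*$; if $L^*=0$, take $F$ as the second set. Let $R$ be the union of the two sets, so that $|R|\le4q$.

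Kill both chains at rate $\kappa=\Delta$ on $R$. A visit to a vertex of $R$ lasts at most $1/\Delta$ on average and ends in killing with probability at least $1/2$. By (3), both mean lifetimes are at most
$$2\Bigl(\frac{64K}q+\frac1\Delta\Bigr)\le h:=\frac{132K}q.$$
By (A.2), the Green matrix of the forward chain satisfies $\operatorname{tr}G\le2K+4qh\le5qh$. Take $b$ from Lemma A.2. Since $G_{xx}\ge1/(2\Delta)$, we have $b_x\le2\Delta$.

*Step 2: the added arcs.* On $F$, let $D$ be the diagonal matrix with entries $D_x=b_x+\Delta$ for $x\in R$ and $D_x=b_x$ otherwise. Its support $R'$ has at most $5q$ vertices, and $D_x\le3\Delta$. For a vector $f$ on $F$, put
$$\|f\|_D^2=\langle Df,f\rangle,\qquad\hat f=\frac{w^{\rm T}Df}{w^{\rm T}D\mathbf 1},\qquad B_0f=D(f-\hat f\mathbf 1).$$
Here $WB_0$ is the Laplacian matrix of a weighted complete undirected graph on $R'$, and $\langle B_0f,f\rangle=\|f-\hat f\mathbf 1\|_D^2$.

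By the theorem of Batson, Spielman, and Srivastava [15], every weighted undirected graph on $\ell$ vertices has a reweighted subgraph with at most $4\ell$ edges whose Laplacian quadratic form lies between $1$ and $9$ times the original one. Let $WB$ be the Laplacian matrix of such a subgraph. Then $B$ is Laplacian, has at most $40q$ arcs, and satisfies $w^{\rm T}B=0$. As self-adjoint operators for $\langle\cdot,\cdot\rangle$,
$$0\le B_0\le B\le9B_0\le9D.$$
In particular, $B_{xx}\le27\Delta$ and the subgraph is connected.

Add to $\Gamma$ the arcs of $B$, and an arc of weight $\Delta$ from each vertex of $R\setminus F$ to a fixed vertex of $F$. The result is a completion $M$ with $44q\le m$ arcs and $M_{xx}\le28\Delta$.

The matrix $M$ is block triangular. Its block on $V\setminus F$ is the same as that of the negative generator of the killed chain, so its eigenvalues have real parts at least $1/h$. It remains to consider the block $L_F+B$.

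*Step 3: the eigenvalues on $F$.* Suppose that $(L_F+B)f=zf$ with $z\ne0$, $\|f\|=1$, and $a=\operatorname{Re}z\le\theta/(5000h)$. Then $w^{\rm T}f=0$. By (A.3), $\langle Bf,f\rangle\le a$, and hence $\|f-\hat f\mathbf 1\|_D^2\le a$.

The operator $Y=B-B_0$ is supported on $R'$ and satisfies $0\le Y\le8D$. So $Yf=D\eta$ for a vector $\eta$ supported on $R'$, and
$$\|\eta\|_D^2\le8\langle Yf,f\rangle\le8a.$$
The eigenvalue equation becomes $(L_F+D-zI)f=\hat fD\mathbf 1-D\eta$. Its solution is
$$f=\hat fu-\zeta,\qquad\zeta_x=\mathbb E_x\bigl[e^{zT'}\eta(X_{T'})\bigr],$$
where $X_{T'}$ is the vertex at which the chain is killed.

Let $G'=(L_F+D)^{-1}$. By the Cauchy–Schwarz inequality and (A.1), $|\zeta_x|^2\le2\,(G'D|\eta|^2)_x$. Since $w^{\rm T}L_F=0$, we have $w^{\rm T}DG'=w^{\rm T}$. Time reversal gives $(w^{\rm T}G')_y=w_y\bigl((L^*+D)^{-1}\mathbf 1\bigr)_y\le hw_y$. Consequently,
$$\|\zeta\|_D^2\le2\|\eta\|_D^2\le16a,\qquad\|\zeta\|^2\le2h\|\eta\|_D^2\le16ah.$$
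As $\|u\|\le2$, the inequality $1\le2|\hat f|+\|\zeta\|$ yields $|\hat f|\ge1/4$. Therefore
$$|w^{\rm T}u|=\frac{|w^{\rm T}\zeta|}{|\hat f|}\le16\sqrt{ah}<\frac14,$$
$$\sum_xw_xb_x|1-u_x|^2\le\|u-\mathbf 1\|_D^2\le16\bigl(\|f-\hat f\mathbf 1\|_D+\|\zeta\|_D\bigr)^2\le400a<\frac\theta h.$$
By (4), $|\operatorname{Im}z|\le n/h$, so these inequalities contradict (A.4). Hence $\gamma(M)\ge\theta/(5000h)$, which is an absolute constant times $q\,n^{-160/q}/K$. ∎

**Proof of Theorem 3.** In both cases $w=\mathbf 1/n$. Let $M=L+B$ be a completion with $m$ arcs. Then $\mathbf 1^{\rm T}B=0$, so the head of any added arc is also the tail of one. Thus the rows and columns of $B$ vanish outside a set $R$ with $|R|\le m$, and $R$ meets both classes. By (A.3), $B+B^{\rm T}$ and $M+M^{\rm T}$ are positive semidefinite.

1. With $v$ as in Example 1, $L=I-n^{-1}\mathbf 1\mathbf 1^{\rm T}-vv^{\rm T}$. For $0\le t<1$, put
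$$\xi(t)=\bigl((1-t)I+B\bigr)^{-1}v,\qquad\varphi(t)=v^{\rm T}\xi(t).$$
Since $(I+B)^{-1}$ is a Euclidean contraction, $\varphi(0)\le1$. The block of the inverse on $R$ has a nonnegative quadratic form, so $\varphi(t)\ge(1-m/n)/(1-t)$. Hence $\varphi(t)=1$ for some $t\in[0,m/n]$.

For this $t$, the nonzero vector $\xi=\xi(t)$ is orthogonal to $\mathbf 1$ and satisfies $M\xi=\xi+B\xi-v=t\xi$. The kernel of $M$ is spanned by $\mathbf 1$, so $t>0$. Therefore $\gamma(M)\le m/n$.

2. Label each cycle by the residues modulo $N$, so that $(Lf)_x=f_x-f_{x+1}$. Let $Q=\lfloor N^{1/(2m+1)}\rfloor$. By Dirichlet's approximation theorem, there is an integer $1\le\ell\le Q^m$ such that $\ell r/N$ is within $1/Q$ of an integer for every $r\in R$. Put $\omega=2\pi\ell/N$, and define $f_x=e^{-\mathrm i\omega x}$ outside $R$ and $f_x=1$ on $R$.

Then $Bf=0$. The vector $f$ is within $2\pi m/Q$, in the $\ell_1$ norm, of the eigenvector $(e^{-\mathrm i\omega x})$ of $L$, whose eigenvalue is $1-e^{-\mathrm i\omega}=\mathrm i\omega+O(\omega^2)$. Since $n\omega^2=O(1/Q)$, there is a constant $c>0$, depending only on $m$, such that
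$$\|(M-\mathrm i\omega I)f\|_1\le ns/2,\qquad s:=c/(nQ).$$

For $t>0$, let $H_t=(M-\mathrm i\omega I+tI)^{-1}$. The semigroup generated by $-M$ is doubly stochastic, so the $\ell_1$ operator norm of $H_s$ is at most $1/s$. The identity $f=H_s(M-\mathrm i\omega I)f+sH_sf$ then gives $\operatorname{Re}f^*H_sf\ge n/(2s)$. The Hermitian part of $H_s$ is positive semidefinite and $f^*f=n$. Hence
$$\operatorname{Re}\operatorname{tr}H_s\ge1/(2s).$$

Write $\gamma=\gamma(M)$. We may assume $\gamma\ge s$, since otherwise the claim is immediate. The zero eigenvalue of $M$ contributes $s/(s^2+\omega^2)\le n$ to $\operatorname{Re}\operatorname{tr}H_s$. Every other eigenvalue $z$ satisfies $\operatorname{Re}z+s\le\operatorname{Re}z+\gamma\le2(\operatorname{Re}z+s)$, and so
$$\operatorname{Re}\,(z-\mathrm i\omega+s)^{-1}\le2\operatorname{Re}\,(z-\mathrm i\omega+\gamma)^{-1}.$$
Also $|\operatorname{tr}H_\gamma|\le\operatorname{tr}(M+\gamma I)^{-1}$, because the semigroup is nonnegative.

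Apply (A.2) to the chain with generator $-M$ killed at rate $\gamma$. The matrix $M_{\bar R}=L_{\bar R}$ is triangular with unit diagonal in a suitable ordering, so $\operatorname{tr}(M+\gamma I)^{-1}\le n+m/\gamma$. Altogether,
$$\frac1{2s}\le3n+\frac{2m}\gamma.$$
For large $n$ we have $3n\le1/(4s)$, whence $\gamma\le8ms=O(n^{-1-1/(2m+1)})$. Finally, $K=N-1$ and $m=k+1$. ∎
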